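# A RECURSIVE OUTLIER CLEANER: ORDER-FREE BIAS AT POLYNOMIAL COST FOR AUTOREGRESSIONS WITH BOUNDED SPECTRA

Claude

*Autonomous unpublished manuscript*

## Summary

In an autoregression of order $p$, a fraction $1/(p+1)$ of spurious observations can spoil every step of a bounded influence recursion. We construct a one-pass recursion whose bias bound does not depend on $p$. Suppose that the spectral density is bounded away from zero and infinity and that the innovations are iid with a bounded moment of even order $q\ge4$, these bounds being known. If an unknown fraction $\varepsilon$ of the observations is replaced arbitrarily, the limiting Euclidean error of the estimated coefficients is $O(\varepsilon^{1-2/q})$. The recursion keeps $O(p^q)$ numbers and solves convex programs of polynomial size. A version keeping $O(p)$ numbers has error $O(\varepsilon^{1/2-1/q})$.

With $4q$ moments, a polynomial sample size suffices. If also the outliers are absent or rare, the estimate has the almost sure representation of least squares. The bias bound extends to a class of series with merely uncorrelated innovations, and on that class the exponent $1-2/q$ is optimal.

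## 1. Introduction

The method of Robbins and Monro (1951) revises an estimate as the data arrive, without storing them. Campbell (1979) and Ruppert (1981) applied it to the autoregression

$$x_t=\theta'Z_t+u_t,\qquad Z_t=(x_{t-1},\ldots,x_{t-p})'.$$

They wanted estimates which are cheap to update, efficient, and insensitive to spurious observations. Their increments are bounded functions of $(x_t,Z_t)$. Ruppert represented the resulting estimates almost surely by sums and found the gain which makes them equivalent to nonrecursive bounded influence estimates.

Bounding the increments gives little protection when $p$ is large. One spurious value enters $p+1$ increments, so a fraction $1/(p+1)$ can spoil them all; see Maronna, Martin and Yohai (2006, Chapter 8). One may instead estimate each autocovariance robustly, as Ma and Genton (2000) do, but then the errors accumulate over the lags. We shall see that, for sub-Gaussian series, no method based on pairs of observations can bound the Euclidean error of the autocovariances by $o(\varepsilon^{1/2})$ for all $p$.

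Another approach is to clean the series first (Kleiner, Martin and Thomson (1979)). Muler, Peña and Yohai (2009) prove asymptotic normality for related estimates when there are no outliers, and study their bias numerically. Bhatia, Jain, Kamalaruban and Kar (2016) give a polynomial time method for order $N/(p\log N)$ outliers among $N$ observations, at times independent of the series. Kanchana Ruwanpathirana and Tyagi (2026) treat first order vector autoregressions in which a fraction of the state vectors is corrupted. We know of no published polynomial time method, recursive or not, with a bias bound that is free of $p$ and nearly linear in $\varepsilon$.

In this paper the series is cleaned by a recursion with gain $n^{-1}$, and the Yule–Walker equations are applied to the output. The outliers may occur in patches and may depend on the whole series, including its future. Their frequency $\varepsilon$ need not be known. For iid innovations and known spectral and moment bounds, we prove the following.

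1. For each even $q\ge4$, the limiting error is $O(\varepsilon^{1-2/q})$ uniformly in $p$, and each step consists of convex programs of size $p^{O(q)}$. Thus for Gaussian series every exponent below one is attained at polynomial cost. No estimator attains an exponent above one.
2. A version which keeps only $O(p)$ numbers between steps has error $O(\varepsilon^{1/2-1/q})$.
3. With $4q$ moments, these bounds take effect after polynomially many observations.
4. With $4q$ moments and $O(N^{1/4})$ outliers up to time $N$, the cleaner eventually stops changing good observations. The estimate is then represented by a sum with remainder $O(N^{-1/8})$, and it is fully efficient for Gaussian innovations.

The bound on the autocovariances needs no autoregressive model. It holds, for example, for every mixing stationary series whose linear statistics are uniformly sub-Gaussian.

Several of the tools are borrowed. Sum of squares certificates for moments were brought into robust estimation by Kothari, Steinhardt and Steurer (2018) and Hopkins and Li (2018). Zhu, Jiao and Steinhardt (2022) project data onto moment classes in transportation distances. Hopkins, Li and Zhang (2020) use regret minimization for robust means, and Diakonikolas, Kane, Pensia and Pittas (2022) give streaming estimates. The efficient algorithms in these papers rely on most data vectors being entirely correct. Here every vector may be wrong, as in the cellwise model of Alqallaf, Van Aelst, Yohai and Zamar (2009), so vectors must be repaired rather than discarded. The new element is a convex repair step which is steered recursively and which adapts itself to $\varepsilon$.

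We do not attain an error of exact order $\varepsilon$ for Gaussian series. Our sample size bound is a large polynomial, and we have not tried to optimize it.

## 2. Notation and assumptions

Throughout, $q=2k\ge4$ is an even integer, $\|\cdot\|$ is the Euclidean norm, and $C$ is a generic *absolute* constant. For $x$ in $\mathbb R^p$ let

$$|x|_1=p^{-1}\sum_i|x^{(i)}|,\qquad g_*(x)=p^{-1}\sum_i (x^{(i)})^q .$$

For a sequence $V=\{V_j\}$ in $\mathbb R^p$ let

$$\|V\|_{\ell,n}=\Big((np)^{-1}\sum_{j\le n}\sum_i|V_j^{(i)}|^\ell\Big)^{1/\ell}.$$

The true vectors are $X_1,X_2,\ldots$, and we observe $Y_1,Y_2,\ldots$. Let $\varepsilon_j$ be the fraction of coordinates in which $Y_j$ differs from $X_j$, and let $\bar\varepsilon_n=n^{-1}\sum_{j\le n}\varepsilon_j$. Nothing is assumed about the $Y_j$. We use the following assumptions.

**A1.** The coordinates of $M:\mathbb R^p\to\mathbb R^d$ are forms (homogeneous polynomials) of degree $q$, and $\mathcal P$ is a compact convex subset of the unit ball of $\mathbb R^d$. For each $\mu$ in $\mathcal P$, the function $g_\mu(x)=\mu'M(x)$ is nonnegative and convex. Some $\mu_*$ in $\mathcal P$ has $g_{\mu_*}=g_*$. For a constant $D\ge1$, $\|M(x)\|\le Dg_*(x)$.

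**A2.** $\bar M$ is a vector such that $\mu'\bar M\le1$ for all $\mu$ in $\mathcal P$.

**A3.** $\{X_j\}$ is stationary and ergodic, $Eg_*(X_1)<\infty$, and $\bar M=EM(X_1)$.

Put $U_j=M(X_j)-\bar M$ and define

$$H_n(V)=\max_{\mu\in\mathcal P}\,n^{-1}\sum_{j\le n}g_\mu(V_j),$$

$$\Delta_n=\sup\Big\{n^{-1}\sum_{j\le n}\zeta_j'U_j:\ \|\zeta_j\|\le1,\ \|\zeta_{j+1}-\zeta_j\|\le j^{-1/4}\text{ for all }j\Big\},$$

$$\delta_n=D^2n^{-1/4}+D\Delta_n .$$

Note that $\delta_n$ does not depend on the outliers.

Two families satisfying A1 will be used.

*The full family.* Let $\mathcal P$ consist of the linear functionals $\mu$, on forms of degree $q$ in $a\in\mathbb R^p$, such that $\mu(\|a\|^q)=1$ and $\mu(P^2)\ge0$ for every form $P$ of degree $k$. Identify $\mu$ with the array $\mu(a^{(i_1)}\cdots a^{(i_q)})$. As a $p^k\times p^k$ matrix this array is positive semidefinite with trace one, so $\|\mu\|\le1$.

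Let $M(x)=x^{\otimes q}$, so that $d=p^q$, $D=p^{q/2}$ and $g_\mu(x)=\mu((a'x)^q)\ge0$. The second derivative of $g_\mu$ in the direction $v$ is

$$q(q-1)\,\mu\big([(a'x)^{k-1}(a'v)]^2\big)\ge0,$$

so $g_\mu$ is convex. Evaluation at any unit vector belongs to $\mathcal P$, and $\mu_*$ is the average of the evaluations at the coordinate vectors.

*The Fourier family.* Let $I_l(x)=p^{-1}|\sum_{t=1}^px^{(t)}e^{2\pi itl/(3p)}|^2$ and

$$M=(g_*,I_1^k,\ldots,I_{3p}^k).$$

Let $\mathcal P$ be the probability simplex. Here $d=3p+1$. Since $\sum_lI_l(x)=3\|x\|^2$, we may take $D=2(3p)^{q/2}$.

We now define the recursion. Let $\Pi$ be the projection onto the compact convex set

$$\mathcal V=\{(s,s\mu):0\le s\le1,\ \mu\in\mathcal P\}.$$

Start with $\bar W_0=0$ in $\mathbb R^{1+d}$. At stage $n$ compute

$$\nu_n=(s_n,s_n\mu_n)=\Pi\big(n^{-3/4}(n-1)\bar W_{n-1}\big),\qquad e_n=s_n+n^{-1/4},\tag{2.1}$$

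$$\tilde X_n=\arg\min_x\big\{e_n^{1/q}|x-Y_n|_1+G_n(x)\big\},\qquad G_n=s_ng_{\mu_n}+e_ng_*,\tag{2.2}$$

$$\bar W_n=\bar W_{n-1}-n^{-1}(\bar W_{n-1}-W_n),\qquad W_n=(-4,M(\tilde X_n)).\tag{2.3}$$

The minimizer in (2.2) is unique by strict convexity. We call $\tilde X_n$ the cleaned vector and write $R_n=\tilde X_n-X_n$.

REMARKS. The functional $\mu_n$ points to directions in which the cleaned data have had too large a $q$th moment, and $e_n$ acts as a running estimate of the contamination level. Step (2.1) is the dual averaging rule of Nesterov (2009). The recursion does not use $\bar M$.

For the full family, (2.1) is a semidefinite program with a matrix of order $p^k$. Step (2.2) is a convex program in $p$ variables, whose solution lies in a known box by (3.1) below. Both can be solved to accuracy $1/n$ in a number of operations polynomial in $p^q$ and $\log n$ (Grötschel, Lovász and Schrijver (1988)). We check at the end of Section 3 that this accuracy is enough.

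## 3. Main results

**LEMMA 3.1.** *Assume* A1, *and put* $w_j=s_j\mu_j+2e_j\mu_*$. *Let* $b_j=p^{-1}\sum|R_j^{(i)}|$, *the sum being over those* $i$ *with* $Y_j^{(i)}\ne X_j^{(i)}$. *Then*

$$g_*(\tilde X_j)\le e_j^{-1}\le j^{1/4},\tag{3.1}$$

$$s_jg_{\mu_j}(\tilde X_j)\le w_j'M(X_j)+4\varepsilon_j,\tag{3.2}$$

$$|R_j|_1\le2b_j+e_j^{-1/q}w_j'M(X_j).\tag{3.3}$$

PROOF. We drop the subscript $j$. Comparing $\tilde X$ with $0$ in (2.2) gives

$$eg_*(\tilde X)\le e^{1/q}|\tilde X|_1\le(eg_*(\tilde X))^{1/q},$$

which proves (3.1).

Next compare $\tilde X$ with $X$. The difference $|\tilde X^{(i)}-Y^{(i)}|-|X^{(i)}-Y^{(i)}|$ equals $|R^{(i)}|$ at a correct coordinate and is at least $-|R^{(i)}|$ at any other. Hence

$$e^{1/q}|R|_1+G(\tilde X)\le G(X)+2e^{1/q}b.\tag{3.4}$$

Since $w'M(X)=G(X)+eg_*(X)$, this implies (3.3).

Finally, $2v\le v^q+2$ for $v\ge0$. Apply this with $v=e^{1/q}|\tilde X^{(i)}|$ and with $v=e^{1/q}|X^{(i)}|$ at each incorrect coordinate. We get

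$$2e^{1/q}b\le eg_*(\tilde X)+eg_*(X)+4\varepsilon .$$

Substitute in (3.4) and cancel $eg_*(\tilde X)$ to obtain (3.2). □

**LEMMA 3.2.** *Under* A1,

$$n^{-1}\sum_{j\le n}s_j\big(g_{\mu_j}(\tilde X_j)-4\big)\ge(H_n(\tilde X)-4)^+-CD^2n^{-1/4}.$$

PROOF. Let $S_j=j\bar W_j=W_1+\cdots+W_j$. By (3.1), $\|W_j\|\le5Dj^{1/4}$. The function

$$\Phi_j(S)=\max_{\nu\in\mathcal V}\{\nu'S-j^{3/4}\|\nu\|^2/2\}$$

has gradient $\Pi(j^{-3/4}S)$, which is Lipschitz with constant $j^{-3/4}$. Therefore

$$\Phi_j(S_j)\le\Phi_j(S_{j-1})+\nu_j'W_j+j^{-3/4}\|W_j\|^2/2 .$$

Since $\Phi_{j+1}\le\Phi_j$ and $\Phi_1(0)=0$, summing gives

$$\Phi_n(S_n)\le\sum_{j\le n}\nu_j'W_j+CD^2n^{3/4}.$$

On $\mathcal V$ we have $\|\nu\|^2\le2$, so $\Phi_n(S_n)\ge n(H_n(\tilde X)-4)^+-n^{3/4}$. It remains to note that $\nu_j'W_j=s_j(g_{\mu_j}(\tilde X_j)-4)$. □

Through the outliers, the weights $w_j$ may depend on future data. The next lemma shows that they move too slowly for this to matter.

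**LEMMA 3.3.** *Assume* A1 *and* A2. *For* $c=0$ *and for* $c=1/q$,

$$n^{-1}\sum_{j\le n}e_j^{-c}w_j'M(X_j)\le3n^{-1}\sum_{j\le n}e_j^{1-c}+CD\Delta_n .$$

PROOF. Projections do not increase distances, so

$$\|\nu_{j+1}-\nu_j\|\le j^{-3/4}\|W_j\|+j^{-7/4}\|S_j\|\le10Dj^{-1/2}.$$

Thus the increments of $(e_j,w_j)$ are at most $CDj^{-1/2}$. Both $(e_j,w_j)$ and $(e_{j+1},w_{j+1})$ lie in the convex set

$$\{(e,w):e\ge(j+1)^{-1/4},\ \|w\|\le3e\},$$

on which $e^{-c}w$ has Lipschitz constant at most $2(j+1)^{1/16}$. The vectors $e_j^{-c}w_j$ therefore have increments at most $CDj^{-1/4}$, and their norms are at most $6$. By the definition of $\Delta_n$,

$$n^{-1}\sum_{j\le n}e_j^{-c}w_j'U_j\le CD\Delta_n .$$

By A2, $w_j'\bar M\le3e_j$, and the lemma follows. □

**THEOREM 3.1.** *Assume* A1 *and* A2. *For any sequences* $X$ *and* $Y$, *and any* $n$ *with* $\delta_n\le1$, *we have* $H_n(X)\le2$, $H_n(\tilde X)\le C$, *and*

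$$\|\tilde X-X\|_{\ell,n}\le C(\bar\varepsilon_n+\delta_n)^{1/\ell-1/q}\qquad\text{for }1\le\ell\le q.$$

PROOF. Taking $\zeta_j\equiv\mu$ shows that $H_n(X)\le1+\Delta_n\le2$.

Put $\bar e=n^{-1}\sum_{j\le n}e_j$ and $\eta=\bar\varepsilon_n+\delta_n\le2$. Average (3.2) over $j\le n$. By Lemma 3.2 the left side is at least

$$4\bar e+(H_n(\tilde X)-4)^+-CD^2n^{-1/4}.$$

By Lemma 3.3 the right side is at most $3\bar e+CD\Delta_n+4\bar\varepsilon_n$. Hence

$$\bar e+(H_n(\tilde X)-4)^+\le C\eta.\tag{3.5}$$

In particular $H_n(\tilde X)\le C$. Since $\mu_*$ is in $\mathcal P$, it follows that $\|R\|_{q,n}\le C$.

Now average (3.3). Apply Hölder's inequality to the first term, and Lemma 3.3 and Jensen's inequality to the second. With (3.5) this gives

$$\|R\|_{1,n}\le2\bar\varepsilon_n^{\,1-1/q}\|R\|_{q,n}+3\bar e^{\,1-1/q}+CD\Delta_n\le C\eta^{1-1/q}.$$

Interpolating between $\ell=1$ and $\ell=q$ completes the proof. □

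Theorem 3.1 is deterministic. Probability is needed only to show that $\delta_n$ is small.

**LEMMA 3.4.** *Under* A1 *and* A3, $\Delta_n\to0$ *almost surely. If also* $E\|U_1+\cdots+U_m\|^2\le B^2m$ *for all* $m$, *then* $E\Delta_n\le CBn^{-1/8}$.

PROOF. Divide $\{1,\ldots,n\}$ into consecutive intervals $J$ of length $m$, the last possibly shorter. Summation by parts within each interval gives

$$n\Delta_n\le\sum_J\Big\|\sum_{j\in J}U_j\Big\|+\sum_J\sum_{i\in J}i^{-1/4}\Big\|\sum_{j\in J,\,j>i}U_j\Big\|.\tag{3.6}$$

Fix $m$. By the ergodic theorem the second term is $o(n)$. The first term divided by $n$ converges to a random variable with mean $m^{-1}E\|U_1+\cdots+U_m\|$. This mean tends to zero as $m\to\infty$, so $\limsup\Delta_n=0$ almost surely.

Under the variance condition, the right side of (3.6) has expectation at most $Bm^{1/2}(\lceil n/m\rceil+2n^{3/4})$. Take $m=\lceil n^{1/4}\rceil$. □

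**THEOREM 3.2.** *Assume* A1 *to* A3 *and* $Eg_*(X_1)^4<\infty$. *Almost surely, the following holds for every* $Y$ *with* $\sum_{j\le n}\varepsilon_j=o(n^{3/4})$. *For all large* $n$, $\nu_n=0$ *and the cleaner leaves each correct coordinate of* $Y_n$ *unchanged.*

PROOF. In this proof $p$ is fixed. We first show that $\|R\|_{q,n}\to0$. By the Borel–Cantelli lemma, $g_*(X_n)=o(n^{1/4})$. Together with (3.1), this shows that the $o(n^{3/4})$ indices with $Y_j\ne X_j$ contribute $o(1)$ to $\|R\|_{q,n}^q$.

At the other indices, (3.4) gives $G_j(\tilde X_j)\le G_j(X_j)$, and hence $g_*(\tilde X_j)\le(D+1)g_*(X_j)$. The part of $R$ on these indices is therefore bounded in $\|\cdot\|_{4q,n}$, by the ergodic theorem. It tends to zero in $\|\cdot\|_{1,n}$, by Theorem 3.1 and Lemma 3.4. By interpolation it tends to zero in $\|\cdot\|_{q,n}$.

Since the coordinates of $M$ are forms of degree $q$, Hölder's inequality now gives

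$$n^{-1}\sum_{j\le n}\|M(\tilde X_j)-M(X_j)\|\to0.$$

Thus $\limsup H_n(\tilde X)\le1$. For large $n$ we then have $\nu'\bar W_{n-1}\le0$ for all $\nu$ in $\mathcal V$, so $\nu_n=0$.

When $\nu_n=0$, (2.2) truncates each coordinate at $\pm q^{-1/(q-1)}n^{1/(4q)}$. The correct coordinates are $o(n^{1/(4q)})$, so eventually they are not affected. □

REMARK. Exact optimization is unnecessary. Let $\nu_j$ be any point of $\mathcal V$ within $1/j$ of the projection. Let $\tilde X_j$ satisfy (3.1) and come within $1/j$ of the minimum in (2.2). The first error adds at most $CDn^{-3/4}$ in Lemma 3.2, and $2/j$ to the increments of $\nu_j$. The second adds at most $j^{-1/2}$ to the right sides of (3.2) and (3.3). All these terms are absorbed in $\delta_n$, so Theorem 3.1 is unchanged.

Theorem 3.2 also persists. For this, compute $\nu_j$ to accuracy $1/(2j)$, round it to zero when its norm is at most $1/(2j)$, and use the explicit truncation in that case.

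## 4. Applications

Let $\{x_t\}$ be a real series, observed as $\{y_t\}$. Let $\varepsilon(N)$ be the fraction of times $1\le t\le N$ at which $y_t\ne x_t$, and let $\varepsilon=\limsup\varepsilon(N)$.

Given a scale constant $K$, put $X_j=K^{-1}(x_{(j-1)p+1},\ldots,x_{jp})'$ and define $Y_j$ likewise. Run the recursion and multiply its output by $K$ to obtain a cleaned series $\{\tilde x_t\}$. Estimates are reported at the times $N=np$. Set

$$\beta=1-2/q\ \text{ for the full family},\qquad\beta=1/2-1/q\ \text{ for the Fourier family}.$$

### AUTOCOVARIANCES OF A STATIONARY SERIES

We assume the following.

**B1.** $\{x_t\}$ is stationary with mean zero, and the sequence of blocks $\{X_j\}$ is ergodic.

**B2.** $Eg_\mu(x_1,\ldots,x_p)\le K^q$ for every $\mu$ in the full family.

The blocks are ergodic whenever the series is mixing. For B2 it is sufficient that $K^q\|a\|^q-E(\sum_ta^{(t)}x_t)^q$ be a sum of squares of polynomials in $a$.

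These assumptions give A2 and A3 for the full family. They imply $E(a'X_1)^q\le\|a\|^q$. By Minkowski's inequality, applied to the squared sine and cosine parts of $I_l$, they therefore give A2 and A3 for the Fourier family also.

Diakonikolas, Hopkins, Pensia and Tiegel (2024) prove the following. If a centered random vector $\xi$ satisfies $E\exp(a'\xi)\le\exp(\tau^2\|a\|^2/2)$ for all $a$, then $(Cq\tau^2)^{q/2}\|a\|^q-E(a'\xi)^q$ is a sum of squares for every even $q$. So B2 holds with $K^2=Cq\tau^2$ for every series whose blocks are sub-Gaussian in this sense. For linear processes, $q$ moments suffice, by the usual proof of Khintchine's inequality.

**LEMMA 4.1.** *Suppose* $\xi=(x_1,\ldots,x_p)'=\sum_lz_lv_l$, *where the* $v_l$ *are independent,* $Ev_l=0$, $Ev_l^q\le1$, *and the fixed vectors* $z_l$ *satisfy* $\sum z_lz_l'\le\rho^2I$. *Then* B2 *holds with* $K^2=4q\rho^2$. *If* $\xi$ *is centered Gaussian with covariance at most* $\rho^2I$, *it holds with* $K^2=q\rho^2$.

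PROOF. If a quadratic form satisfies $0\le Q(a)\le\rho^2\|a\|^2$, then

$$\rho^q\|a\|^q-Q^k=(\rho^2\|a\|^2-Q)\sum_{i<k}(\rho^2\|a\|^2)^iQ^{k-1-i}$$

is a sum of squares. Hence $\mu(Q^k)\le\rho^q$. In the Gaussian case $E(a'\xi)^q=(q-1)!!\,Q^k$ with $Q(a)=E(a'\xi)^2$, and the claim follows.

In the general case, suppose first that the sum is finite. Since $g_\mu$ is convex, subtracting an independent copy of $\xi$ can only increase $Eg_\mu(\xi)$. The $v_l$ then become symmetric, with $L_q$ norms at most $2$. Expanding, and using that $\mu$ is nonnegative on squares, we obtain

$$Eg_\mu(\xi)\le2^q\sum_{\sum k_l=k}\frac{q!}{\prod(2k_l)!}\,\mu\Big(\prod_l(a'z_l)^{2k_l}\Big)\le2^q(q-1)!!\;\mu(Q^k).$$

Here $Q=\sum(a'z_l)^2$, and we used $(2k_l)!\ge2^{k_l}k_l!$. This is the required bound. An infinite sum converges in $L_q$, by the same bound applied to its tails, so we may pass to the limit. □

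For $|h|\le p$ let

$$r(h)=Ex_0x_h,\qquad r_N(h)=N^{-1}\sum_{t=|h|+1}^Nx_tx_{t-|h|}.$$

Let $\tilde r_N(h)$ be the same average for the cleaned series; it is updated recursively. We regard $r$, $r_N$ and $\tilde r_N$ as vectors in $\mathbb R^{2p+1}$.

**THEOREM 4.1.** *Assume* B1 *and* B2. *Whenever* $\delta_n\le1$,

$$\|\tilde r_N-r_N\|\le CK^2(\varepsilon(N)+\delta_n)^\beta.\tag{4.1}$$

*Consequently, almost surely,* $\limsup\|\tilde r_N-r\|\le CK^2\varepsilon^\beta$ *simultaneously for all sequences* $\{y_t\}$.

PROOF. Take $K=1$, and set $x$ and $\tilde x$ equal to zero outside $\{1,\ldots,N\}$. Let $a=(a_h)_{|h|\le p}$ be a symmetric unit vector, and let $*$ denote convolution. Then

$$a'(\tilde r_N-r_N)=N^{-1}\sum_{t=1}^N(\tilde x_t-x_t)\,\big(a*(\tilde x+x)\big)_t .\tag{4.2}$$

Let $v$ be either $x$ or $\tilde x$, with blocks $V_j$.

For the full family, $n^{-1}\sum_j(z'V_j)^q\le H_n(V)$ whenever $\|z\|\le1$. The $i$th coordinate of the $j$th block of $a*v$ has the form $z_{i,-1}'V_{j-1}+z_{i,0}'V_j+z_{i,1}'V_{j+1}$. The three coefficient vectors have norm at most one and do not depend on $j$. Hence

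$$\|a*v\|_{q,n}\le3H_n(V)^{1/q}\le C.$$

Apply Hölder's inequality to (4.2), and Theorem 3.1 with $\ell=q/(q-1)$. This proves (4.1) for the full family.

For the Fourier family, the convolution of $a$ with one block occupies $3p$ consecutive times. By Parseval's identity, its sum of squares is $p$ times a convex combination of the $I_l(V_j)$, with weights not depending on $j$. At most three blocks contribute at each time, so

$$\|a*v\|_{2,n}^2\le3H_n(V)^{2/q}\le C.$$

Now use the Cauchy–Schwarz inequality, and Theorem 3.1 with $\ell=2$.

The last assertion follows from Lemma 3.4 and the ergodic theorem. □

### ROBUST RECURSIVE ESTIMATION OF AUTOREGRESSIVE COEFFICIENTS

Let $\alpha(z)=\sum_{h=0}^p\alpha_hz^h=1-\sum_{h=1}^p\theta^{(h)}z^h$. Normalize the spectral density $f$ so that its mean value is $r(0)$.

**B3.** $\alpha$ has no zeros in the closed unit disc, and $f(\lambda)=\sigma^2|\alpha(e^{i\lambda})|^{-2}\ge\kappa>0$.

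**B4.** The innovations $u_t=x_t-\theta'Z_t$ are iid with mean zero and $Eu_t^{4q}\le(L\sigma)^{4q}$, and $f\le\Lambda$.

Assumption B3 requires only that the innovations be uncorrelated. For a stationary series satisfying B3 and B4, B1 is automatic, and Lemma 4.1 gives B2 with $K^2=4qL^2\Lambda$. For this it is enough that $Eu_t^q\le(L\sigma)^q$. In the Gaussian case we may take $K^2=q\Lambda$.

For a symmetric vector $\varrho$ in $\mathbb R^{2p+1}$, let $T(\varrho)$ be the $p\times p$ matrix $(\varrho(i-j))$. Put $\Gamma=T(r)$, so that $\Gamma\ge\kappa I$. Let $\check r_N$ be the projection of $\tilde r_N$ onto the convex set $\{\varrho:T(\varrho)\ge\kappa I/2\}$; this is again a semidefinite program. Our estimate is

$$\tilde\theta_N=T(\check r_N)^{-1}(\check r_N(1),\ldots,\check r_N(p))'.$$

**THEOREM 4.2.** *Assume* B1 *to* B3.

(a) *Almost surely, simultaneously for all* $\{y_t\}$,

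$$\limsup\|\tilde\theta_N-\theta\|\le CK^2\sigma\kappa^{-3/2}\varepsilon^\beta .$$

(b) *Assume also* B4. *There is a constant* $C_1$, *depending only on* $q$, $L$ *and* $\Lambda/\kappa$, *with the following property. If* $0<\delta,\gamma<1$ *and* $N\ge C_1(p^{3q}/(\gamma\delta))^8$, *then with probability at least* $1-\gamma$, *simultaneously for all* $\{y_t\}$,

$$\|\tilde\theta_N-\theta\|\le CK^2\sigma\kappa^{-3/2}(\varepsilon(N)+\delta)^\beta .$$

(c) *Assume also* B4. *Almost surely, for every* $\{y_t\}$ *with* $N\varepsilon(N)=O(N^{1/4})$,

$$N^{1/2}(\tilde\theta_N-\theta)=N^{-1/2}\,\Gamma^{-1}\sum_{t=1}^NZ_tu_t+O(N^{-1/8}).$$

PROOF. The Yule–Walker equations say that $(\alpha*r)(h)=0$ for $1\le h\le p$. Hence

$$T(\check r_N)(\tilde\theta_N-\theta)=\big((\alpha*(\check r_N-r))(h)\big)_{h=1}^p.\tag{4.3}$$

Convolution with $\alpha$ has operator norm $\sup_\lambda|\alpha(e^{i\lambda})|\le\sigma\kappa^{-1/2}$. Also $\|\check r_N-r\|\le\|\tilde r_N-r\|$. Therefore

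$$\|\tilde\theta_N-\theta\|\le2\sigma\kappa^{-3/2}\|\tilde r_N-r\|,\tag{4.4}$$

and (a) follows from Theorem 4.1.

For (b), take $K=1$, so that $\sigma\le1$, and let $C_1$ be generic. Write $1/\alpha(z)=\sum c_lz^l$. Since $\kappa\le\sigma^2\le\Lambda$, we have $\kappa/\Lambda\le|\alpha|^2\le\Lambda/\kappa$ on the unit circle. Parseval's identity for the derivative of $1/\alpha$ gives $\sum l^2c_l^2\le(\Lambda/\kappa)^3p^2$. Hence $\sum|c_l|\le C_1p$.

Let $\xi_j$ be a product of at most $q$ factors $x_{jp-i}$, the offsets $i$ being fixed. Replace $u_s$ by an independent copy. By Hölder's inequality, this changes $\xi_j$ in $L_2$ by an amount $\omega(jp-s)$, where

$$\sum_v\omega(v)\le2qL^q\Big(\sum|c_l|\Big)^q\le C_1p^q .$$

The Efron–Stein inequality now gives

$$\operatorname{Var}\Big(\sum_{j\le m}\xi_j\Big)\le\sum_s\Big(\sum_{j\le m}\omega(jp-s)\Big)^2\le C_1p^{2q}m.\tag{4.5}$$

For the full family, $M$ consists of $p^q$ such products. For the Fourier family, each of the $3p+1$ coordinates of $M$ is a linear functional of $x^{\otimes q}$ of norm at most one. In both cases Lemma 3.4 applies with $B=C_1p^{(3q+1)/2}$.

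Applying (4.5) to products of two factors also gives $E\|r_N-r\|\le C_1p^{q+1}n^{-1/2}$. Thus

$$E\delta_n+E\|r_N-r\|\le C_1p^{3q}N^{-1/8}.$$

Part (b) follows from Markov's inequality, (4.1) and (4.4).

For (c), $p$ is fixed. By Theorem 3.2, $\tilde x_t\ne x_t$ for only $O(N^{1/4})$ times $t\le N$. By (3.1) and the Borel–Cantelli lemma, both series are $O(N^{1/(4q)})$ up to time $N$. Hence

$$\tilde r_N-r_N=O(N^{-3/4+1/(2q)})=O(N^{-5/8}).$$

By (4.5) and the Rademacher–Menshov maximal inequality (Serfling (1970)), $r_N-r=O(N^{-1/2}\log^2N)$ almost surely. So eventually $\check r_N=\tilde r_N$, and $T(\check r_N)^{-1}=\Gamma^{-1}+O(N^{-1/2}\log^2N)$.

Apart from a bounded number of end terms, $N(\alpha*r_N)(h)$ equals $\sum_{t\le N}x_{t-h}u_t$. The right side of (4.3) is therefore $N^{-1}\sum Z_tu_t+O(N^{-5/8})$, and it is also $O(N^{-1/2}\log^2N)$. Multiplying by $N^{1/2}T(\check r_N)^{-1}$ proves (c). □

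By (c) and the martingale central limit theorem, $N^{1/2}(\tilde\theta_N-\theta)$ is asymptotically normal with covariance $\sigma^2\Gamma^{-1}$. For Gaussian innovations this is the information bound. In that case, with the full family and $K^2=q\Lambda$, the same estimate satisfies

$$\limsup\|\tilde\theta_N-\theta\|\le Cq(\Lambda/\kappa)^{3/2}\varepsilon^{1-2/q}$$

for every order $p$ and every $\varepsilon$.

### LOWER BOUNDS

Suppose that one series is converted into another by changing an asymptotic fraction at most $\varepsilon$ of its values. Suppose also that their parameters are at distance $\phi$. The second series could then be observed under either model. So under one of the two, any estimator has limiting upper error at least $\phi/2$ with probability at least one half. Memory and computing time play no role in this argument.

**THEOREM 4.3.** *Let* $0<\varepsilon\le1/2$.

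(a) *For every* $p$ *there is such a pair satisfying* B1 *to* B3, *with* $K=4q$ *and* $\kappa=1$, *whose coefficient vectors are at distance* $\varepsilon^{1-2/q}/10$.

(b) *For every* $p$ *there is such a pair of Gaussian autoregressions, with* $4/9\le f\le4$, *whose coefficient vectors are at distance* $\varepsilon$.

(c) *Let* $\varepsilon=1/m$ *and* $p=m+1$. *There are two sub-Gaussian series with* $\tau^2=2$, *satisfying* B1, *whose autocovariance vectors are at distance at least* $\varepsilon^{1/2}/2$. *A fraction* $\varepsilon$ *of the first can be changed so that all its bivariate distributions agree with those of the second.*

PROOF. (a) The first series, $x_t^0$, is iid standard normal. Put

$$\phi=\varepsilon^{1-2/q}/10,\qquad A=\varepsilon^{-1/q},\qquad r_0=(1-\phi)/(1-3\phi).$$

For $h\ge1$ let the $v_{h,t}$ be independent of each other and of $x^0$. Let them be symmetric with values in $\{0,\pm A\}$ and variance $r_0\phi^h$. The second series is

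$$x_t=x_t^0+\sum_{h\ge1}(v_{h,t}+v_{h,t-h}).$$

Its autocovariance is $r_0\phi^{|h|}$, and its spectral density is at least one. So B3 holds with $\theta=(\phi,0,\ldots,0)'$. It is a stationary function of an iid sequence, so B1 holds. Moreover,

$$P(x_t\ne x_t^0)\le(r_0-1)A^{-2}\le\varepsilon .$$

Finally, $Ev_{h,t}^q\le10^{1-h}$ and $E(x_t^0)^q\le q^{q/2}$. Lemma 4.1 therefore applies with $\rho^2=q+4\sum_h10^{2(1-h)/q}\le3q$, which gives B2 with $K=4q$.

(b) Let $x_t=\varepsilon x_{t-1}+u_t$ with standard normal innovations. Given the joint past, couple $x_t$ maximally with a standard normal variable $y_t$. Then $\{y_t\}$ is iid. The conditional probability that $y_t\ne x_t$ is at most $\varepsilon|x_{t-1}|/\sqrt{2\pi}$. By the strong law for martingales, the limiting fraction of disagreements is less than $\varepsilon$.

(c) Divide time into intervals of length $m$, with a uniformly random origin. The first series consists of iid fair signs. To contaminate it, select each interval independently with probability $\varepsilon$, and fill each selected interval with one repeated fair sign.

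For the second series, give each interval an independent mean $\pm\varepsilon^{1/2}$, each sign being equally likely. Fill the interval with conditionally independent signs having that mean. Hoeffding's lemma, applied first to the signs and then to the means, gives $\tau^2=1+\varepsilon m=2$. The blocks are ergodic because $p$ and $m$ are coprime.

The contaminated series and the second series are both symmetric, take the values $\pm1$, and have autocovariance $\varepsilon(1-|h|/m)^+$ for $h\ne0$. Their bivariate distributions therefore agree. The squared distance between the autocovariances of the two uncontaminated series is $2\varepsilon^2\sum_{h=1}^{m-1}(1-h/m)^2\ge\varepsilon/4$. □

Part (a) shows that, under B1 to B3, the full family gives the best possible exponent. The innovations in that example are uncorrelated but not independent, and we do not claim that $1-2/q$ is optimal under B4. Part (b) shows that, for Gaussian series, our exponents approach the upper limit of one as $q$ increases. Part (c) shows that exponents above one half in Theorem 4.1 cannot be reached from pairs of observations. We do not know whether, for Gaussian series, an error within logarithmic factors of $\varepsilon$ can be had at a cost bounded by one fixed polynomial in $p$ and $1/\varepsilon$.
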